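# On the Limits of Labelled Block Ordering in Graphical Modelling

Claude

*Autonomous unpublished manuscript*

## Abstract

A labelled block ordering arranges variables in a sequence of blocks and requires each block to be an undirected graph, a directed acyclic graph or a general chain graph. Roverato and La Rocca showed that, under such background knowledge, the union of every LWF Markov equivalence class is an equivalent chain graph. We determine how far their list of three labels can be extended. We allow a label to prescribe, separately for each pair of variables, which edges are permitted, and call it *admissible* if their theorem remains true for it whatever labelled blocks precede it. We prove that a label is admissible if and only if it contains none of five obstructions. The condition can be checked in polynomial time and, when it fails, one preceding variable suffices for a counterexample. We also list the admissible labels that are specified on groups of at least four interchangeable variables and permit only edges occurring in consistent complete graphs. They are block orderings in which every block is a directed acyclic block, or permits all undirected edges, or has one of two exceptional forms.

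**Keywords:** background knowledge; block ordering; chain graph; essential graph; forbidden configuration; labelled block ordering; Markov equivalence; tiered ordering.

## 1 Introduction

Different chain graphs (CGs) may encode the same conditional independencies under the Lauritzen–Wermuth–Frydenberg (LWF) Markov property. A class of equivalent graphs is usually summarised by its union, which has an arrow where all members have that arrow and a line elsewhere. This summary is most useful when it is itself a CG, because it then also encodes the model of the class. This happens for the class of all equivalent CGs (Frydenberg, 1990) and for the class of all equivalent directed acyclic graphs, or DAGs (Andersson *et al.*, 1997).

Roverato and La Rocca (2004, Corollary 11) obtained a common generalisation of these two facts. In their framework the variables are divided into totally ordered blocks, and edges between blocks are forward arrows. Each block has a label: $u$ for lines only, $d$ for arrows only, or $g$ for no restriction. The union of an equivalence class of CGs consistent with this knowledge is always a CG.

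For DAGs, the same conclusion has since been studied for knowledge obtained from interventions (Hauser and Bühlmann, 2012) and from tiers (Bang and Didelez, 2023). With arbitrary knowledge on directions, the union is the maximally oriented graph of Meek (1995). These graphs were characterised by Fang *et al.* (2022) and may contain semi-directed cycles (Perković *et al.*, 2017). The literature thus offers sufficient conditions and counterexamples. We are not aware of a necessary and sufficient condition on the knowledge itself.

Here we give such a condition. We regard any table of permitted edges as a candidate label. Since a label has to work inside an ordering, we call it *admissible* if the union of every class is a CG whatever labelled blocks precede it. Our main result, Theorem 8, is that the admissible labels are exactly those that avoid five obstructions. For DAGs only one obstruction can occur, and the criterion is then exact even when no block precedes.

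In practice, knowledge usually concerns groups of variables. Theorem 10 treats groups of at least four interchangeable variables, assuming that every permitted edge occurs in some consistent complete graph. In this setting the total ordering of blocks, which Roverato and La Rocca assume, turns out to be a consequence of admissibility. Moreover, apart from $d$, exactly two kinds of block can forbid a line.

Section 2 collects the graph theory we need and Section 3 introduces general labels. Section 4 contains the characterisation, Section 5 applies it to groups of variables, and Section 6 discusses its scope.

## 2 Preliminaries and Notation

We follow the terminology of Roverato and La Rocca (2004) and recall only what is used below.

### 2.1 Graph theory

Two adjacent vertices are joined by an arrow $\alpha\to\beta$ or by a line $\alpha - \beta$. A cycle is *semi-directed* if it follows lines and forward arrows and uses at least one arrow. A CG has no such cycle, and its *chain components* are the connected components formed by its lines. The subgraph of $\mathcal G$ induced by $T$ is $\mathcal G_T$.

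We write $\partial T$ for the set of vertices outside $T$ that are adjacent to a vertex of $T$. The words *connected*, *complete* and *neighbour* refer to the skeleton. A set $T$ is *terminal* if all edges between $\partial T$ and $T$ are arrows into $T$. The *strong components* of a graph are its classes of mutual reachability along lines and forward arrows.

A *minimal complex*, or simply a complex, is an induced subgraph $\alpha\to\delta_1-\cdots-\delta_k\leftarrow\gamma$ with $k\ge1$. Its *ends* are $\alpha$ and $\gamma$, and the other vertices form its *interior*.

**Lemma 1** *In a CG, a chordless path that begins with a forward arrow and finishes with a backward arrow has a subpath that is a complex. Hence, in a CG without complexes, $\partial T$ is complete for every connected terminal set $T$.*

**Proof.** The first backward arrow and the last forward arrow before it delimit a complex. If $\partial T$ contained two non-adjacent vertices, this would apply to a shortest path joining them through $T$. □

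Conversely, a CG in which every chain component has a complete parent set clearly has no complex.

### 2.2 Markov equivalence

Let $\mathbb G$ be a nonempty family of CGs with a common skeleton. Its union $\cup\mathbb G$ keeps the arrows shared by all members and has lines elsewhere. The CG $\vee\mathbb G$ is obtained from $\cup\mathbb G$ by turning every arrow on a semi-directed cycle into a line. Its chain components are therefore the strong components of $\cup\mathbb G$. The only external result we use is the following (Frydenberg, 1990, Theorem 5.6 and Proposition 5.4).

**Theorem 2** *Two CGs are LWF Markov equivalent if and only if they have the same skeleton and the same complexes. If the members of $\mathbb G$ are equivalent, then $\vee\mathbb G$ is equivalent to them.*

In particular, if a union of equivalent CGs is a CG, then it is equivalent to them.

## 3 General labels

In this section we extend the notion of label and state the property to be characterised.

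**Definition 1** A *label* $\mathcal K$ on a finite set $V$ specifies, for each pair of distinct vertices, which of $\alpha\to\beta$, $\alpha\leftarrow\beta$ and $\alpha-\beta$ are *permitted*. Any of the eight choices may be made. A CG is *$\mathcal K$-consistent* if all its edges are permitted. For such a CG $\mathcal G$, the class $[\mathcal G]^{\mathcal K}$ consists of the $\mathcal K$-consistent CGs equivalent to $\mathcal G$. The label is *regular* if $\cup[\mathcal G]^{\mathcal K}$ is a CG for every $\mathcal K$-consistent $\mathcal G$. □

**Example 1** Suppose that no lines are permitted, that $p-1\ge2$ variables have a known total order, and that the position of one further variable is unknown. All consistent complete DAGs are equivalent. Their union has $\binom{p-1}{2}$ arrows and a line from the further variable to each of the others, so every arrow lies on a semi-directed cycle. The $\vee$-union is undirected and retains none of these arrows. □

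Given labels $\mathcal K_1,\dots,\mathcal K_k$ on disjoint blocks, we write $(\mathcal K_1,\dots,\mathcal K_k)$ for the label that agrees with them inside the blocks and permits exactly the forward arrows between blocks. A labelled block ordering $\mathcal B$ is the case in which every $\mathcal K_i$ is $u$, $d$ or $g$.

**Definition 2** A label $\mathcal K$ is *admissible* if $(\mathcal B,\mathcal K)$ is regular for every labelled block ordering $\mathcal B$ of a disjoint, possibly empty, set of vertices. □

**Example 2** On $\{\alpha,\beta,\gamma\}$ permit every edge except $\alpha-\beta$. This label is regular, because a cycle requires a complete skeleton and the union is then undirected. Now add an earlier variable $\omega$ with arrows to $\alpha$ and $\gamma$. Consider the consistent CGs without complexes in which $\{\alpha,\beta,\gamma\}$ is complete. Their union contains $\alpha\to\beta-\gamma-\alpha$, so the label is not admissible. □

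## 4 Characterisation of admissible labels

For a fixed label we use the following notation.

| Notation | Meaning |
|---|---|
| $\alpha\lhd\beta$ | the arrow $\alpha\to\beta$ is permitted |
| $\alpha\approx\beta$ | the line $\alpha-\beta$ is permitted |
| $\alpha\unlhd\beta$ | $\alpha\lhd\beta$ and $\alpha\approx\beta$ |
| $\alpha\Rightarrow\beta$ | $\alpha\lhd\beta$ and $\alpha\not\approx\beta$ |
| $\alpha\Leftrightarrow\beta$ | $\alpha\Rightarrow\beta$ and $\beta\Rightarrow\alpha$ |

A *link* is a sequence of distinct vertices, possibly a single one, in which consecutive vertices are related by $\approx$.

**Definition 3** An *obstruction* is any of the following configurations.

- **O1**$(\alpha,\gamma;\beta,\rho)$: distinct vertices $\alpha,\gamma$ and a link from $\beta$ to $\rho$ avoiding them, such that $\alpha\Rightarrow\rho$, $\gamma\unlhd\beta$, $\alpha\lhd\gamma$, and at least one of $\gamma\lhd\alpha$ and $\gamma\approx\alpha$ holds.
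- **O2**$(\alpha,\gamma;\beta,\rho)$: distinct vertices $\alpha,\gamma$ and a link from $\beta$ to $\rho$ avoiding them, such that $\alpha\Rightarrow\rho$, $\alpha\lhd\beta$, $\alpha\unlhd\gamma$ and $\beta\Leftrightarrow\gamma$.
- **O3**$(\alpha,\beta,\gamma)$: three vertices such that $\alpha\Leftrightarrow\gamma\Leftrightarrow\beta$ and the only edge permitted between $\alpha$ and $\beta$ is $\alpha\to\beta$.
- **O4**$(\alpha,\beta,\gamma;\zeta,\rho)$: three vertices $\alpha,\beta,\gamma$ pairwise related by $\Leftrightarrow$ and a link from $\zeta$ to $\rho$ avoiding them, such that $\alpha\lhd\rho$ and $\beta\approx\zeta$, but not $\beta\lhd\zeta$.
- **O5**: disjoint sets $\{\alpha\}$, $\{\beta,\beta'\}$, $\{\gamma,\gamma'\}$ and $Z$, each connected under $\approx$, where $\beta'=\beta$ and $\gamma'=\gamma$ are allowed, such that
  - $\beta\Leftrightarrow\gamma$;
  - $\alpha\unlhd\nu$ for all $\nu\in\{\beta,\beta',\gamma,\gamma'\}$;
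  - $\beta'\unlhd\sigma$, $\gamma'\unlhd\tau$ and $\alpha\lhd\rho$ for some $\sigma,\tau,\rho\in Z$, not necessarily distinct. □

Example 1 contains O3 and Example 2 contains O1. If arrows are read as $<$ and lines as $=$, the smallest form of O5 corresponds to the forbidden subgraph of van Beek (1992) in temporal reasoning.

### 4.1 From an obstruction to a semi-directed cycle

We first show that every obstruction leads to a counterexample.

**Proposition 3** *If $\mathcal K$ contains an obstruction and $\omega$ is a new vertex, then $(\{\omega\},\mathcal K)$ is not regular.*

**Proof.** We construct two CGs $\mathcal H_1$ and $\mathcal H_2$ with a common skeleton. For O1, O2 and O4, let $Z$ be the vertex set of the link and join its consecutive vertices. For O5, join the vertices of $Z$ by a spanning tree of permitted lines. Add the edges in the table, ignoring loops and repetitions, and leave all other vertices isolated.

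Each CG is described by a ranking, with $\omega$ placed first. Edges within a rank are lines and the other edges point forward.

| | Further edges | Neighbours of $\omega$ | $\mathcal H_1$ | $\mathcal H_2$ |
|---|---|---|---|---|
| O1 | $\alpha\rho,\alpha\gamma,\gamma\beta$ | $\alpha,\gamma$ | $\alpha<Z\cup\{\gamma\}$ | $\gamma<\alpha<Z$ or $\{\alpha,\gamma\}<Z$, as permitted |
| O2 | $\alpha\rho,\alpha\beta,\alpha\gamma,\beta\gamma$ | $\alpha$ | $\alpha<Z<\gamma$ | $\{\alpha,\gamma\}<Z$ |
| O3 | $\alpha\beta,\alpha\gamma,\beta\gamma$ | none | $\alpha<\beta<\gamma$ | $\gamma<\alpha<\beta$ |
| O4 | $\alpha\rho,\beta\zeta,\alpha\beta,\alpha\gamma,\beta\gamma$ | $\alpha,\beta,\gamma$ | $\alpha<Z\cup\{\beta\}<\gamma$ | $\gamma<\alpha<Z\cup\{\beta\}$ |
| O5 | $\alpha\rho,\alpha\beta,\alpha\beta',\alpha\gamma,\alpha\gamma'$, $\beta\gamma,\beta\beta',\gamma\gamma',\beta'\sigma,\gamma'\tau$ | $\alpha$ | $\{\alpha,\gamma,\gamma'\}<Z\cup\{\beta,\beta'\}$ | $\{\alpha,\beta,\beta'\}<Z\cup\{\gamma,\gamma'\}$ |

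In each row both graphs are consistent and all their chain components have complete parent sets. Hence they have no complexes and are equivalent.

Put $\eta=\beta$ for O3 and O4, and $\eta=\rho$ otherwise. In $\mathcal H_1\cup\mathcal H_2$ one can travel from $\eta$ to $\alpha$ along lines and forward arrows. It therefore suffices to show that $\alpha\to\eta$ belongs to every member $\mathcal H$ of the class.

For O3 no other edge is permitted. For O1 and O2 the line is not permitted, and the reverse arrow would create the complex $\omega\to\alpha\leftarrow\rho$.

For O4, suppose that $\beta\to\alpha\in\mathcal H$, and let $D$ consist of the vertices reachable from $\alpha$ in $\mathcal H$. This set is connected and terminal, and $\omega,\beta\in\partial D$. By Lemma 1, $\partial D$ contains no vertex of $Z$. Since $\alpha$ is adjacent to $\rho$, it follows that $Z\subseteq D$. Hence $\beta\to\zeta\in\mathcal H$, which is not permitted.

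For O5 we may assume that $\mathcal K$ contains no O1 and, by symmetry, that $\gamma\to\beta\in\mathcal H$. Let $D$ consist of the vertices reachable from $\beta$. Then $\partial D$ is complete and contains $\gamma$, so it does not contain $\omega$. Thus $\alpha\notin D$, and so $\alpha\in\partial D$. If $\rho\in D$ we are done.

Otherwise, follow the path $\beta,\beta',\sigma,\dots,\rho$. Its first vertex outside $D$ is adjacent to both $\alpha$ and $\gamma$. This vertex can only be $\rho$, with $\rho=\tau$ and $\gamma'=\gamma$. Its predecessor $\nu$ satisfies $\rho\unlhd\nu$, and we obtain O1$(\gamma,\rho;\nu,\beta)$, a contradiction. □

### 4.2 Reduction to a minimal frame

For the converse we isolate one chain component together with its parents. This is the familiar closure graph construction; see Studený *et al.* (2009). The label $\mathcal K$ on $V$ is fixed.

**Definition 4** A *frame* $F=(\Gamma,W)$ consists of an undirected graph $\Gamma$ on a subset of $V$ and a set $W$ of its vertices whose complement in $\Gamma$ is complete. An *arrangement* of $F$ is a CG without complexes and with skeleton $\Gamma$, in which $W$ is terminal, the edges with both ends outside $W$ are lines, and the edges inside $W$ are permitted. The frame is *bad* if it has arrangements and their union is not a CG. □

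**Lemma 4** *Let $\mathbb G$ be a class $[\mathcal G]^{\mathcal K}$ or the set of arrangements of a frame. If a strong component $C$ of $\cup\mathbb G$ contains an arrow, then there is a bad frame $(\Gamma,C)$.*

**Proof.** The CG $\mathcal M=\vee\mathbb G$ is equivalent to the members of $\mathbb G$, and $C$ is one of its chain components. Let $\Gamma$ be the skeleton on $C\cup\mathrm{pa}_{\mathcal M}(C)$, with the parent set made complete. We show that the members of $\mathbb G$ and the arrangements of $(\Gamma,C)$ induce the same graphs on $C$. The lemma follows from this.

Let $\mathcal H\in\mathbb G$. Orient $\Gamma$ as $\mathcal H$ inside $C$, with lines between the parents and arrows from the parents into $C$. A complex of this graph would have its interior and at least one end in $C$. It would then be a complex of $\mathcal H$ but not of $\mathcal M$. So the graph is an arrangement.

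Conversely, let $\mathcal A$ be an arrangement. Obtain $\mathcal H'$ from some $\mathcal H\in\mathbb G$ by replacing $\mathcal H_C$ with $\mathcal A_C$. This is a CG, because a semi-directed cycle would have to stay in one chain component of $\mathcal M$. Complexes with interior outside $C$ use no edge inside $C$ and are unaffected.

A complex of $\mathcal H'$ with interior in $C$ has both ends outside $C$, since $\mathcal A$ has no complex. It is therefore a complex of $\mathcal M$. By Lemma 1, each complex of $\mathcal M$ with interior in $C$ has a subpath that is a complex of $\mathcal H'$. This subpath has its ends outside $C$, so it is the whole path. Thus $\mathcal H'$ is equivalent to $\mathcal M$ and belongs to $\mathbb G$. □

Suppose now that $\mathcal K$ is not regular. By Lemma 4 a bad frame exists. Fix a bad frame $F=(\Gamma,W)$ with $|W|$ minimum, and let $\mathcal U$ be the union of its arrangements. By Lemma 4 and minimality, $W$ is a strong component of $\mathcal U$.

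A *tail* is a nonempty connected subset of $W$ that is terminal in some arrangement. An edge of $\Gamma_W$ is *strict* if it is not permitted as a line. A subset of $W$ is *free* if it contains no strict edge. Any two vertices of a free connected set are joined by a link within that set. Below, deletion of a tail plays the role that deletion of a sink has in Dor and Tarsi (1992).

**Lemma 5** *The tails of $F$ have the following properties.*

*(a) If $T$ is a tail, then $\partial T$ is complete, and $\alpha\lhd\beta$ whenever $\alpha\in W\setminus T$ is adjacent to $\beta\in T$.*

*(b) If $T\neq W$ is a tail, then $\mathcal U_{W\setminus T}$ is a CG, and $T$ fails to be terminal in some arrangement.*

*(c) The union of two tails is a tail. Every nonempty subset of $W$ that is terminal in some arrangement is a tail.*

*(d) If $S\subsetneq T$ are tails, then $T\setminus S$ is connected, meets $\partial S$, and contains a neighbour of every vertex of $\partial T$.*

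*(e) Let $S$ be a tail or the empty set, and let $Y$ be a connected set with $S\subsetneq Y\subseteq W$ that has the two properties in (a). If $Y\setminus S$ is free, then $Y$ is a tail and $\mathcal U_{Y\setminus S}$ has no arrow.*

**Proof.** Point (a) follows from Lemma 1 and the definition of a tail.

We next describe a gluing operation, valid in any frame. Let $T\subseteq W$ have the two properties in (a). Write $F-T$ for the frame obtained by deleting $T$, and put $F(T)=(\Gamma_{T\cup\partial T},T)$. Orient the edges outside $T$ by an arrangement of $F-T$, the edges inside $T$ by an arrangement of $F(T)$, and the remaining edges into $T$.

The result is an arrangement of $F$. Indeed, a complex with interior outside $T$ would lie in the first arrangement. A complex with interior in $T$ has at most one end in $\partial T$, so it would lie in the second.

(b). An arrangement in which $T$ is terminal yields an arrangement of $F(T)$. By gluing, the arrangements of $F-T$ are then exactly the restrictions of those of $F$. Minimality gives the first assertion. The second holds because $W$ is a strong component of $\mathcal U$.

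(c). A shortest semi-directed cycle of $\mathcal U$ is chordless, and by (b) it meets every tail. Suppose that two tails $S$ and $T$ are disjoint and have no edge between them. Choose a vertex of each on the cycle. Both arcs between these two vertices have an interior vertex in $\partial S$, so (a) supplies a chord. This contradiction shows that the union of any two tails is connected.

Now take an arrangement in which $S$ is terminal, delete $T$, and glue $T$ back. This makes $S\cup T$ terminal. For the second assertion, the connected components of a terminal set are tails, so there is only one.

(d). Since $T$ is connected, $T\setminus S$ meets $\partial S$. Since $\partial S$ is complete, every passage of a path through $S$ can be replaced by an edge, so $T\setminus S$ is connected. A vertex of $\partial T$ with a neighbour in $S$ lies in $\partial S$, and is therefore adjacent to the vertices of $T\cap\partial S$.

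(e). Making all edges inside $Y\setminus S$ lines gives an arrangement of $F(Y)-S$, because $\partial Y$ is complete. Glue $S$ to it if $S\ne\emptyset$, and glue the result to an arrangement of $F-Y$. □

List the chain components in $W$ of an arrangement as $L_1,\dots,L_m$, so that arrows point from higher to lower indices. Put $T_0=\emptyset$ and $T_j=L_1\cup\dots\cup L_j$. By (c), the sets $T_1,\dots,T_m$ are tails. We call them the *chain* of the arrangement. Each *layer* $L_j$ is free and connected.

### 4.3 From a semi-directed cycle to an obstruction

We keep the minimal bad frame $F$ and distinguish two cases. The letters (a)–(e) refer to Lemma 5.

**Lemma 6** *If $\mathcal U_{W\setminus T}$ is undirected for every tail $T$, then $\mathcal K$ contains O1 or O5.*

**Proof.** Let $\alpha\to\rho$ be an arrow of $\mathcal U_W$. By hypothesis every tail contains $\alpha$ or $\rho$. A tail containing only $\alpha$ would reverse the arrow in some arrangement, so every tail contains $\rho$. By (e), no free tail contains $\alpha$. The first layer of any arrangement is a free tail, so we may choose a maximal free tail $M$, and $M\neq W$.

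Suppose first that $M$ contains every free tail. Take an arrangement $\mathcal H$ in which $M$ is not terminal, and let $T_j$ be the first set of its chain not contained in $M$. Then $T_{j-1}\subsetneq M$ and $T_j$ is not free. As $L_j$ and $M$ are free, a strict edge joins some $\mu\in L_j\setminus M$ to some $\nu\in T_{j-1}$. Thus $\mu\Rightarrow\nu$.

By (d), some $\gamma\in M\setminus T_{j-1}$ has a neighbour $\beta\in T_{j-1}$, and then $\gamma\unlhd\beta$. Both $\mu$ and $\gamma$ lie in $\partial T_{j-1}$, so they are adjacent, and $\mu\lhd\gamma$ by (a) applied to $M$. In $\mathcal H$ their edge is $\gamma\to\mu$ or $\gamma-\mu$. With a link in $T_{j-1}$, this is O1$(\mu,\gamma;\beta,\nu)$.

Suppose next that a free tail $N$ is not contained in $M$. The tail $M\cup N$ is not free, so a strict edge joins some $\beta\in M\setminus N$ to some $\gamma\in N\setminus M$. By (a), $\beta\Leftrightarrow\gamma$.

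Let $Z$ be the connected component of $M\cap N$ containing $\rho$. Since $M$ and $N$ are connected, some $\beta'\in M\setminus N$ has a neighbour $\sigma\in Z$, and some $\gamma'\in N\setminus M$ has a neighbour $\tau\in Z$. Then $\beta'\unlhd\sigma$ and $\gamma'\unlhd\tau$.

We have $\alpha,\beta,\beta'\in\partial N$ and $\alpha,\gamma,\gamma'\in\partial M$. Hence $\{\beta,\beta'\}$ and $\{\gamma,\gamma'\}$ are connected under $\approx$, and each $\nu$ in these two sets is adjacent to $\alpha$ with $\alpha\lhd\nu$. The edge $\alpha\nu$ avoids $M$ or $N$, so it is a line of $\mathcal U$. Therefore $\nu\lhd\alpha$ or $\nu\approx\alpha$.

If $\alpha\Rightarrow\nu$ for some $\nu\in\{\beta,\beta'\}$, a link in $M$ gives O1$(\alpha,\gamma';\tau,\nu)$. The case $\nu\in\{\gamma,\gamma'\}$ is symmetric. Otherwise $\alpha\unlhd\nu$ for all these $\nu$, and we have O5. □

**Lemma 7** *If $\mathcal U_{W\setminus T}$ has an arrow for some tail $T$, then $\mathcal K$ contains one of O1–O4.*

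**Proof.** Assume that it contains none. In an arrangement where $T$ is terminal, $T$ contains a terminal chain component. Replacing $T$ with it, we may assume that $T$ is free.

Let $C$ be a terminal chain component of the CG $\mathcal U_{W\setminus T}$, and put $S=C\cup T$. Then $S\neq W$, and

$$\text{every edge between } W\setminus S \text{ and } C \text{ is an arrow of } \mathcal U \text{ into } C. \tag{1}$$

Thus $S$ is terminal whenever $T$ is, and $S$ is a tail by (c). Take an arrangement $\mathcal H$ in which $S$ is not terminal. Let $T_j$ be the first set of its chain not contained in $S$, so that $T_{j-1}\subsetneq S$. Put $Q=L_j\cap\partial S$. This set is nonempty by (d) applied to $S\subsetneq S\cup T_j$.

*Step 1: $C\subseteq T_{j-1}$.* Every vertex of $Q$ has a neighbour in $C$, by (d) applied to $T\subsetneq S$. By (1), all such neighbours lie in $T_{j-1}$. Hence $Q\subseteq\partial T_{j-1}$ and $C$ meets $T_{j-1}$. If the connected set $C$ were not contained in $T_{j-1}$, it would meet $\partial T_{j-1}$. By (a), a vertex of $Q$ would then have a neighbour in $C\setminus T_{j-1}$, which is impossible.

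It follows from (d) that $T\cap\partial T_{j-1}$ is nonempty. By (a) and the order of the layers,

$$\gamma\to\alpha\ \text{ or }\ \gamma-\alpha\ \text{ is an edge of }\mathcal H\quad\text{for all }\gamma\in T\cap\partial T_{j-1},\ \alpha\in Q. \tag{2}$$

*Step 2: a strict arrow of $\mathcal U$.* Let $i\le j-1$ be the least index with $C\subseteq T_i$. The difference of the tails $T_j\cup T$ and $T_{i-1}\cup T$ is
$$(L_j\setminus S)\cup(L_i\cap C).$$
Both parts are nonempty and free. Their union is connected by (d), so it contains an arrow of $\mathcal U$ by (1), and it is not free by (e). Hence there are adjacent vertices $\alpha_0\in Q$ and $\rho_0\in L_i\cap C$ with $\alpha_0\Rightarrow\rho_0$. Moreover, $\alpha_0\to\rho_0\in\mathcal U$.

*Step 3: a claim.* Let $\alpha\in Q$ be adjacent to $\rho\in L_i$, with $\alpha\Rightarrow\rho$. Let $\gamma\in T\setminus T_i$ be adjacent to $\beta\in L_i$, and suppose that $\gamma\lhd\alpha$ or $\gamma\approx\alpha$. We claim that $\beta=\rho$, that $\beta\notin T$, and that $\alpha,\beta,\gamma$ are pairwise related by $\Leftrightarrow$.

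The vertices $\alpha,\gamma\in\partial T_i$ are adjacent. By (a) we have $\alpha\lhd\gamma$ and $\gamma\lhd\beta$, and $L_i$ contains a link from $\beta$ to $\rho$. The absence of O1$(\alpha,\gamma;\beta,\rho)$ gives $\gamma\not\approx\beta$. Since $T$ is free, $\beta\notin T$. Thus $\beta\in\partial T$ and $\beta\Leftrightarrow\gamma$.

Also $\alpha\in\partial T$, so $\alpha$ is adjacent to $\beta$ and $\alpha\lhd\beta$. The absence of O2$(\alpha,\gamma;\beta,\rho)$ now gives $\alpha\Leftrightarrow\gamma$. The absence of O1$(\gamma,\alpha;\beta,\beta)$ gives $\alpha\not\approx\beta$, and the absence of O3 gives $\alpha\Leftrightarrow\beta$.

If $\beta\neq\rho$, let $\zeta$ be the second vertex of the link. We find O1$(\alpha,\beta;\zeta,\rho)$ if $\beta\lhd\zeta$, and O4$(\alpha,\beta,\gamma;\zeta,\rho)$ otherwise. This proves the claim.

*Step 4: $i=j-1$.* Fix $\gamma_0\in T\cap\partial T_{j-1}$. If $i<j-1$, then $D=T_{j-1}\setminus T_i$ is a nonempty subset of $T$. By (d), it is connected and contains a neighbour $\delta$ of $\gamma_0$ and a vertex $\gamma'\in\partial T_i$. We have $\gamma_0\unlhd\delta$.

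The vertex $\gamma'$ has a neighbour in $L_i$, by (d) if $i>1$ and trivially if $i=1$. It is also adjacent to $\alpha_0\in\partial T_i$, so $\alpha_0\lhd\gamma'$. If $\alpha_0\approx\gamma'$, Step 3 would give $\alpha_0\Leftrightarrow\gamma'$, which is absurd. So $\alpha_0\Rightarrow\gamma'$. Together with (2) and a link in $D$, this gives O1$(\alpha_0,\gamma_0;\delta,\gamma')$, a contradiction.

*Step 5: the edges around $\rho_0$.* Now $\gamma_0\in\partial T_i$ has a neighbour in $L_i$. By (2) and Step 3, this neighbour is $\rho_0$, and $\alpha_0,\rho_0,\gamma_0$ are pairwise related by $\Leftrightarrow$. In particular $\gamma_0\to\alpha_0\in\mathcal H$, so $\gamma_0\in\partial T_j$.

An arrangement in which $T$ is terminal contains $\rho_0\to\gamma_0$. Thus $\alpha_0,\rho_0,\gamma_0$ form a semi-directed cycle of $\mathcal U$ avoiding $T_{i-1}$. By (b), $T_{i-1}=\emptyset$, so $T_{j-1}=L_i$.

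By (2) and Step 3, every edge from $T\setminus L_i$ to $L_i$ ends at $\rho_0$, which is not in $T$. As $T$ is connected and contains $\gamma_0$, it is disjoint from $L_i$. Hence $L_i=C$, and $\rho_0$ is the only vertex of $C$ with a neighbour in $T$.

Let $\alpha\in Q$. By (2) it is adjacent to $\gamma_0$, so it lies in $\partial T$ and is adjacent to $\rho_0$. By (a), $\alpha\lhd\gamma_0$, $\gamma_0\lhd\alpha$ and $\alpha\lhd\rho_0$. The absence of O1$(\gamma_0,\alpha;\rho_0,\rho_0)$ gives $\alpha\Rightarrow\rho_0$. Step 3 therefore shows that, for every $\alpha\in Q$,

$$\alpha,\rho_0,\gamma_0\text{ are pairwise related by }\Leftrightarrow,\text{ and }\alpha\rho_0\text{ is the only strict edge from }\alpha\text{ to }C. \tag{3}$$

*Step 6: reversing $\alpha_0\to\rho_0$.* Let $Y$ be the connected component of $(T_j\cup T)\setminus\{\rho_0\}$ containing $T$. It contains $Q$. Every vertex of $\partial(T_j\cup T)$ lies in $\partial T$ or in $\partial T_j$, and in the latter case it is adjacent to $\gamma_0$. Hence
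$$\partial Y\subseteq\{\rho_0\}\cup\partial(T_j\cup T)\subseteq\partial T,$$
so $\partial Y$ is complete. The set $Y\setminus T$ is contained in $(L_j\setminus S)\cup(C\setminus\{\rho_0\})$ and is free by (3).

All arrows into the tail $T_j\cup T$ from the rest of $W$ are permitted. If also $\rho_0\lhd\zeta$ for every neighbour $\zeta\in Y$ of $\rho_0$, then $Y$ would be a tail by (e). Some arrangement would then contain $\rho_0\to\alpha_0$, contrary to Step 2.

So $\rho_0$ has a neighbour $\zeta\in Y$ for which $\rho_0\lhd\zeta$ fails. By (a), $\zeta\notin T$, and by (3), $\zeta\notin Q$. Hence $\zeta\in C$ and $\rho_0\approx\zeta$.

Follow a path in $Y$ from $\zeta$ to $T$. Let $\alpha$ be its first vertex outside $C$, and let $\rho$ be the preceding vertex. Since $\rho\neq\rho_0$, we have $\alpha\notin T$. So $\alpha\in Q$ and $\alpha\lhd\rho$. By (3) we have found O4$(\alpha,\rho_0,\gamma_0;\zeta,\rho)$, a contradiction. □

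The main result follows by combining the two directions.

**Theorem 8** *For a label $\mathcal K$ the following are equivalent:*

*(i) $\mathcal K$ contains none of O1–O5;*

*(ii) $\mathcal K$ is admissible;*

*(iii) $(\{\omega\},\mathcal K)$ is regular, where $\omega$ is one new vertex.*

*Furthermore, $(\mathcal K_1,\dots,\mathcal K_k)$ is admissible if and only if every $\mathcal K_i$ is admissible.*

**Proof.** By Lemmas 6 and 7, a label without obstructions is regular. The vertices of an obstruction are mutually reachable along permitted lines and permitted forward arrows. Hence every obstruction of $(\mathcal K_1,\dots,\mathcal K_k)$ lies within one block.

The labels $u$ and $g$ contain no obstruction, because each obstruction forbids a line. The label $d$ contains no O3, and each of the other obstructions permits a line. So (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Proposition 3. The last assertion follows from the equivalence of (i) and (ii). □

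Condition (i) can be checked in time $O(|V|^7)$. Choose the at most five vertices outside the link or $Z$, compute the components of $\approx$ on the remaining vertices, and look for suitable vertices in each component.

None of the obstructions can be omitted. To see this, reduce the link or $Z$ to one vertex and permit only the edges listed in Definition 3. In O1 choose the alternative $\gamma\approx\alpha$. In O5 take $\beta'=\beta$ and $\gamma'=\gamma$, and also permit $\alpha-\rho$. Each of the five resulting labels contains only its own type of obstruction.

The length of the links cannot be bounded either. Take O1 with a long link and permit no other edges. In every proper restriction of this label, the pairs that may be adjacent form a forest, so the restriction is admissible.

For DAGs the additional vertex is unnecessary.

**Corollary 9** *A label that permits no lines is regular if and only if it contains no O3.*

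**Proof.** The other obstructions require a permitted line, and the construction for O3 in Proposition 3 leaves $\omega$ isolated. □

The condition holds whenever $\Leftrightarrow$, together with equality, is an equivalence relation. This covers tiers, the known directions of edges cut by interventions, and the edge restrictions imposed by a DAG on clusters of variables (Ruiz de Vargas *et al.*, 2025).

## 5 Labels on groups of variables

In this section we turn Theorem 8 into an explicit list. A complete CG is the same thing as a ranking of the vertices with ties allowed. Below, *ranking* means a complete $\mathcal K$-consistent CG.

**Definition 5** A label is *coherent* if it has a ranking and every permitted edge occurs in some ranking. It is *grouped* if $V$ can be partitioned into *groups* of at least four vertices such that permutations within groups leave the label unchanged. □

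Every labelled block ordering is coherent, and it is grouped if its blocks have at least four vertices.

**Theorem 10** *A coherent grouped label is admissible if and only if it can be written as $(\mathcal K_1,\dots,\mathcal K_k)$, where each $\mathcal K_i$ has one of the following forms.*

*(D) It is the label $d$.*

*(L) It permits a line between every two vertices.*

*(S2) Its block consists of two parts $A$ and $B$, each with label $u$. Exactly the arrows in the two directions are permitted between $A$ and $B$.*

*(S3) Its block consists of $A$ and $B$ as in (S2) and a third part $C$ with label $u$. Exactly the lines and the arrows leaving $C$ are permitted between $C$ and $A\cup B$.*

**Proof.** Forms (D) and (L) contain no obstruction, as in the proof of Theorem 8. In (S2) and (S3), $\mu\unlhd\nu$ is possible only for $\mu\in C$. No arrow is permitted into such a vertex, which excludes O1 and O5. All lines at it are permitted, which excludes O2. Two vertices related by $\Leftrightarrow$ to a common vertex are related by $\approx$, which excludes O3 and O4. Sufficiency follows from Theorem 8.

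Conversely, let $\mathcal K$ be coherent, grouped and without obstructions. Every pair permits at least one edge, so each group carries the label $u$, $d$ or $g$. We use the relations of Section 4 for groups as well as for vertices.

If only lines are permitted between two groups, then all their vertices are tied in every ranking. By coherence, the two groups can be merged into a single $u$-group. After all such mergers,

$$I\approx J\text{ and }I\neq J\quad\text{imply}\quad I\unlhd J\text{ or }J\unlhd I. \tag{4}$$

Call a group $I$ *soft* if $I\unlhd J$ for some group $J$, possibly $I$ itself. In particular, $g$-groups are soft. Vertices given different names below are chosen to be distinct.

*Step 1: no line is permitted at a $d$-group.* Suppose that $I$ is a $d$-group and $I\approx J$. Take $\alpha,\beta,\gamma,\rho\in I$ and $\zeta\in J$. We find O1$(\alpha,\gamma;\zeta,\rho)$ if $I\lhd J$, and O4$(\alpha,\beta,\gamma;\zeta,\rho)$ otherwise.

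*Step 2: the relation $\Leftrightarrow$.* Let $I\Leftrightarrow J$ with $I\ne J$. If $J\unlhd L$, then $\alpha\in I$, $\gamma,\rho\in J$ and $\beta\in L$ give O1$(\alpha,\gamma;\beta,\rho)$. So neither $I$ nor $J$ is soft. If $I$ has label $d$ and $J$ has label $u$, then $\alpha,\gamma\in I$ and $\beta,\zeta\in J$ give O4$(\alpha,\beta,\gamma;\zeta,\zeta)$. Hence both groups have label $d$ or both have label $u$. In the latter case we call them a *couple*.

Let $I\Leftrightarrow J\Leftrightarrow L$ be distinct groups. Then $I\not\approx L$ by (4), and $I\Leftrightarrow L$ because O3 is absent. If the groups have label $u$, then $\alpha\in I$, $\beta,\zeta\in J$ and $\gamma\in L$ give O4$(\alpha,\beta,\gamma;\zeta,\zeta)$. Thus $\Leftrightarrow$ is transitive on $d$-groups, and each $u$-group belongs to at most one couple.

*Step 3: if $I\approx J\approx L$ are distinct, then $I\approx L$ or $I,L$ form a couple.* Otherwise we may assume that only arrows from $I$ to $L$ are permitted between these two groups. A ranking that ties a vertex of $I$ with one of $J$ shows that $J\lhd L$. A ranking that ties a vertex of $J$ with one of $L$ shows that $I\lhd J$. Then $\alpha\in I$, $\gamma\in J$ and $\beta\in L$ give O1$(\alpha,\gamma;\beta,\beta)$.

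*Step 4: the neighbours of a couple.* Let $I,L$ be a couple. Call a third group $J$ a *root* if $J\approx I$ or $J\approx L$, and suppose for instance that $J\approx I$. Since $I$ is not soft, $I\lhd J$ fails, and $J\unlhd I$ by (4). A ranking with a vertex of $I$ before a vertex of $L$ therefore shows that $J\lhd L$. If $J\not\approx L$, then $\alpha\in J$, $\gamma\in I$ and $\beta\in L$ give O2$(\alpha,\gamma;\beta,\beta)$. Hence every root satisfies $J\unlhd I$ and $J\unlhd L$. In particular, it is soft and belongs to no couple.

No roots $J,J'$, equal or distinct, satisfy $J'\unlhd J$. Otherwise we obtain O5 from $\alpha\in J'$, $\beta',\gamma'\in J$, $\beta\in I$ and $\gamma\in L$, with $Z$ consisting of one further vertex of $I$. Together with Step 1, this shows that a root has label $u$. Together with Step 3 and (4), it shows that there is at most one root.

By Step 3, any further group related by $\approx$ to the root would be a second root. So the couple, with its root if there is one, has form (S2) or (S3). It is related to no other group by $\approx$ or $\Leftrightarrow$.

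*Step 5: the blocks.* Take as blocks the connected components of the relation "$\approx$ or $\Leftrightarrow$". A block containing a $d$-group has form (D) by Steps 1 and 2. A block containing a couple has form (S2) or (S3) by Step 4. Every other block has form (L) by Step 3. In all cases, any two vertices of a block are related by $\approx$ or $\Leftrightarrow$.

Between vertices of different blocks exactly one edge is permitted, and it is an arrow. Suppose that $\mu\lhd\nu\lhd\mu'$, with $\mu,\mu'$ in one block and $\nu$ outside it. Then $\mu$ precedes $\mu'$ in every ranking. By coherence, neither $\mu\approx\mu'$ nor $\mu\Leftrightarrow\mu'$ holds, a contradiction. Hence the blocks occupy disjoint intervals of any ranking, and this orders them as required. □

The theorem settles, for blocks of at least four variables, whether the total order in a labelled block ordering can be replaced with a partial order.

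**Corollary 11** *Let blocks of at least four vertices, labelled $u$, $d$ or $g$, be partially ordered. Permit only forward arrows between comparable blocks, and only arrows, in either direction, between incomparable blocks. The resulting label is admissible if and only if the blocks can be collected into successive levels such that*

*(i) a block precedes another exactly when it lies on an earlier level;*

*(ii) each level consists of one block, or of $d$-blocks only, or of two $u$-blocks.*

**Proof.** The label is grouped, and the linear extensions of the partial order show that it is coherent. No lines are permitted between the given blocks. Hence, in Theorem 10, form (L) is a single $u$-block or $g$-block and form (S3) cannot occur. Form (D) is a set of mutually incomparable $d$-blocks, and form (S2) is a pair of incomparable $u$-blocks. □

A level made of $d$-blocks is just one larger $d$-block. The only gain from partial orders in this setting is therefore a pair of undirected blocks with arrows of unknown direction between them.

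## 6 Discussion

Theorem 8 gives the exact range, among labels defined by permitted edges, of the chain graph theorem of Roverato and La Rocca (2004). Every admissible label can be used in any position of a block ordering, and every other label fails as soon as one variable precedes it. Theorem 10 shows that, for coherent knowledge on groups of at least four variables, their framework is close to this limit. Labels of form (L) behave like $g$, since turning arrows into lines never violates them. The only further possibilities are (S2) and (S3).

Three restrictions should be kept in mind. First, the absence of obstructions is always sufficient for regularity, but Example 2 shows that it need not be necessary for an initial block in which lines are permitted. We have not characterised regularity in that case. Second, the results concern the LWF Markov property and restrictions on single edges, so they do not cover knowledge about paths. Third, we have determined when the union is a CG, but we have not extended the construction by merging meta-arrows to all admissible labels.
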